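\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Convex Federated Learning with Simultaneously Near-Optimal Aggregations, Local Trainings and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) spends three resources: global aggregations, local trainings and uplink bits. For general convex losses in dimension $d$, the known high-accuracy methods save one at the expense of another. Cutting-plane methods send about $d^2$ bits but need about $d$ aggregations, while interior-point methods need about $\sqrt d$ aggregations but send a Hessian in each. In this paper, we show that this conflict can be avoided. For $N$ users with arbitrary convex Lipschitz losses, we give an algorithm that reaches accuracy $\epsilon$ with $\tO(\sqrt{Nd}\log(1/\epsilon))$ aggregations. On average, a user performs $\tO(d\log(1/\epsilon))$ local trainings, each a proximal subproblem, and uploads $\tO(d^2\log(1/\epsilon))$ bits. The algorithm follows a path without a barrier function, by keeping the Gaussian mean and mean Jacobian of each user's proximal reflection near zero. For a fixed number of users and inverse-polynomial accuracy, this determines the trade-off. With $\tau$ finite-precision local trainings and $Z\le d^{O(1)}$ bits per aggregation, the least number of aggregations is $\sqrt d+d/\tau+d^2/Z$, up to a factor $d^{o(1)}$. One schedule is therefore near-optimal for every choice of delay and energy costs.
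\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{uch} of the data used to train models is held by parties that cannot pool it. In federated learning (FL), each user trains on its own data and a base station (BS) periodically combines the results \cite{fedavg}. Both activities take time and energy, so a designer must decide how much local training to do between two aggregations. Wang \emph{et al.} \cite{wang} and Yan \emph{et al.} \cite{yan} approach this decision by optimizing a convergence bound for FedAvg under resource budgets. Behind their work lies a question about all algorithms: which combinations of local work and communication suffice to minimize a convex loss?

The existing answers fall into two categories: 1) methods whose number of aggregations does not depend on the model dimension $d$, and 2) methods whose cost is polylogarithmic in the inverse accuracy $1/\epsilon$. The first category contains local gradient descent \cite{patel}, FedProx \cite{fedprox}, FedSplit \cite{fedsplit}, ProxSkip \cite{proxskip} and communication sliding \cite{sliding}. These methods need a number of aggregations polynomial in $1/\epsilon$ or in a condition number. In high dimension this is unavoidable for a broad class of algorithms \cite{as}.

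In the second category, Tsitsiklis and Luo \cite{tl} distributed the center-of-gravity method, which uses about $d$ aggregations and $d^2$ bits per user. Dong \emph{et al.} \cite{dong} and Ghadiri \emph{et al.} \cite{ghadiri} refined the oracle and bit counts for sums of convex functions, but their methods also treat one cut at a time. Dagan \emph{et al.} \cite{dks} proved that $\Omega(d^2)$ bits are necessary. Alternatively, each of the $N$ users can supply the universal barrier of its epigraph \cite{nn}. Path following then takes about $\sqrt{Nd}$ aggregations, in each of which a user computes and uploads the Hessian of that barrier. For explicit linear programs, the bit cost of path following was reduced in \cite{ghadiri}.

However, for general convex losses we know of no earlier method that has both the aggregation count of path following and the local work and bit count of cutting planes. In this paper, we construct one (Table~\ref{tab}). Our main contributions are as follows.

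\begin{itemize}
\item We introduce a path-following method that accesses the losses only through proximal subproblems. Its key property is that the error of a quadratic model of any convex function, measured by two Gaussian moments, responds strongly monotonically to corrections of the model (Lemma~\ref{lem:step}).
\item We track these moments with $\tO(d\log(1/\epsilon))$ subproblems and $\tO(d^2\log(1/\epsilon))$ bits per user on average, over $\tO(\sqrt{Nd}\log(1/\epsilon))$ aggregations (Theorem~\ref{thm:main}). No smoothness, strong convexity or similarity between users is assumed.
\item For fixed $N$ and inverse-polynomial $\epsilon$, all three counts are optimal up to $d^{o(1)}$. This gives the full trade-off and the best delay and energy (Corollaries~\ref{cor:tradeoff} and~\ref{cor:cost}). The converse combines \cite{dks} with a pointer-chasing argument, which we include in full.
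\end{itemize}

Several ingredients come from elsewhere. The reflection is Minty's parametrization of a monotone operator \cite{minty}, used for FL in \cite{fedsplit}. Requiring a zero mean Jacobian is a matrix analogue of the divergence-free condition in message passing \cite{oamp,vamp}. The hyperbolic-cosine potential and lazy updates come from robust interior-point methods \cite{cls}, and Frobenius-norm stability of a local metric is studied for barriers in \cite{llv}. Our estimator combines multilevel Monte Carlo \cite{giles} with randomized range finding \cite{hmt}. The pointer-chasing analysis follows \cite{nw}, and round lower bounds for linear programs in fixed dimension appear in \cite{akz}.

Section II gives the model and the problem. Section III analyzes convergence. Section IV presents the algorithm and the trade-off, and Section V concludes. The longer proofs are in the appendices.

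\begin{table}[!t]
\caption{Cost per user for fixed $N$ and $\epsilon=d^{-\Theta(1)}$, without logarithmic factors}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
Method & Aggregations & Bits & Local work\\
\hline
Cutting planes \cite{tl,dong,ghadiri} & $d$ & $d^2$ & $d$ subgradients\\
Universal barrier \cite{nn} & $\sqrt d$ & $d^{5/2}$ & $\sqrt d$ barrier Hessians\\
Algorithm 1 & $\sqrt d$ & $d^2$ & $d$ proximal subproblems\\
\hline
Lower bound (polynomially many bits) & $d^{1/2-o(1)}$ & $d^2$ & $d$ finite-precision subproblems\\
\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}

\subsection{Global and Local Updates}

There are $N\ge2$ users and one BS. User $i$ has $D_i$ samples and a loss $F_i:\R^d\to\R$. With $D=\sum_iD_i$, the global loss is
\begin{equation}
F(w)=\sum_{i=1}^N\frac{D_i}{D}F_i(w).
\end{equation}

\begin{assumption}\label{as}
Each $F_i$ is convex and $1$-Lipschitz, and $F$ has a minimizer $w^*$ with $\|w^*\|\le1$.
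\end{assumption}

Other Lipschitz constants and radii reduce to this case by rescaling, and they affect only logarithms.

A \emph{local training} is an approximate solution of
\begin{equation}\label{eq:local}
\min_{z}\ F_i(z)+\tfrac12(z-\bar z)^\top Q(z-\bar z),
\end{equation}
where the algorithm chooses the center $\bar z$ and the positive definite matrix $Q$. This is the FedProx subproblem with a matrix in the proximal term. It is a larger unit of work than the single gradient step counted in \cite{wang,yan}.

A \emph{$(K,\tau,Z)$-scheme} is a randomized protocol with $K$ aggregations. Before each aggregation, every user performs at most $\tau$ local trainings, which are its only access to its loss, and uploads at most $Z$ bits. As in \cite{yan}, the broadcast from the BS is free. At the end the BS outputs $\hat w$. For $\epsilon\in(0,1/2)$, the scheme is \emph{$\epsilon$-accurate} if $F(\hat w)-F(w^*)\le\epsilon$ with probability at least $2/3$ whenever Assumption~\ref{as} holds.

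We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector $\xi$ is standard Gaussian, and $\|V\|_{L^2}=(\E\|V(\xi)\|^2)^{1/2}$. The symbol $\tO$ hides a fixed power of $\log(Nd\log(2/\epsilon))$.

\subsection{Delay and Energy Model}

Each aggregation, local training and bit has a nonnegative price in time and in energy. The delay and the energy per user of a $(K,\tau,Z)$-scheme are
\begin{equation}\label{eq:cost}
K(t_0+t_{tr}\tau+t_{b}Z)\qquad\text{and}\qquad K(E_0+E_{tr}\tau+E_{b}Z).
\end{equation}

\subsection{Problem Formulation}

We ask for which $(K,\tau,Z)$ an $\epsilon$-accurate scheme exists, and hence which budgets for the two costs in \eqref{eq:cost} can be met.

\section{Convergence Analysis}

This section assumes that certain moments are known approximately. Section IV explains how they are obtained. Put $\alpha=\epsilon/N$ and $f_i(z)=\frac{D_i}{D}F_i(z)+\frac\alpha2\|z\|^2$.

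\subsection{State and Residual}

The \emph{state} consists of a model $w\in\R^d$, a scale $s>0$, vectors $y_i$ with $\sum_iy_i=0$, and invertible matrices $B_i$. To a pair $(z,g)$ with $g\in\partial f_i(z)$ we assign the coordinates
\begin{equation}\label{eq:coord}
a=\frac{B_i^{-1}(z-w)}{s},\qquad b=\frac{B_i^\top(g-y_i)}{s},\qquad u=a+b,\qquad v=a-b.
\end{equation}
Every $u\in\R^d$ comes from exactly one pair, namely the one with
\begin{equation}\label{eq:prox}
a=\argmin_{\tilde a}\Big\{s^{-2}f_i(w+sB_i\tilde a)-s^{-1}\langle y_i,B_i\tilde a\rangle+\tfrac12\|\tilde a-u\|^2\Big\}.
\end{equation}
Define the \emph{reflection} $R_i(u)=v=2a-u$. Problem \eqref{eq:prox} has the form \eqref{eq:local}, so evaluating $R_i$ costs one local training. Any two pairs satisfy
\begin{equation}\label{eq:minty}
\|u-\tilde u\|^2-\|v-\tilde v\|^2=4s^{-2}\langle z-\tilde z,g-\tilde g\rangle\ge4\alpha\|B_i(a-\tilde a)\|^2 .
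\end{equation}
In particular, $R_i$ is $1$-Lipschitz. We track its moments
\begin{equation}
r_i=\E R_i(\xi),\qquad A_i=\E[R_i(\xi)\xi^\top]=\E\nabla R_i(\xi).
\end{equation}
The matrix $A_i$ is symmetric because a proximal map is a gradient. If $f_i$ is quadratic, with gradient $y_i$ at $w$ and Hessian $(B_iB_i^\top)^{-1}$, then $R_i\equiv0$. Thus $(r_i,A_i)$ measures the error of this quadratic model at scale $s$.

For lists $r=(r_i)$ of vectors and $A=(A_i)$ of symmetric matrices, let $\mathcal J(r,A)$ be the block-diagonal matrix of order $n=N(2d+1)$ with blocks
\[
A_i\quad\text{and}\quad\frac1{\sqrt2}\begin{pmatrix}0&r_i^\top\\ r_i&0\end{pmatrix},\qquad i=1,\dots,N.
\]
The map $\mathcal J$ is a linear isometry for the Frobenius norm, and $\|\mathcal J(r,A)\|=\max_i\max\{\|A_i\|,\|r_i\|/\sqrt2\}$. Its range is closed under odd powers, and hence under $\sinh$. The \emph{residual} of a state is $M=\mathcal J(r,A)$, formed from the moments above.

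\begin{lemma}\label{lem:gauss}
Let $R:\R^k\to\R^k$ be $1$-Lipschitz, $r=\E R(\xi)$ and $A=\E[R(\xi)\xi^\top]$. Then
\[
\text{\rm(a)}\ \ \Cov R(\xi)\preceq\tfrac12(1+\|A\|^2)I,\qquad\qquad
\text{\rm(b)}\ \ \|\E R(\xi+h)-r-Ah\|\le\tfrac12\|h\|^2\ \text{ for all }h.
\]
\end{lemma}
\noindent\emph{Proof: See Appendix A.}\hfill$\square$

\subsection{One Global Update}

Let $\theta>0$ be a sufficiently small absolute constant, and set
\begin{equation}
\lambda=\frac{\ln(6n)}{\theta},\qquad\eta=\frac1{1100\lambda}\le\theta,\qquad\sigma=\frac{\theta\eta}{\sqrt{Nd}}.
\end{equation}
Given a \emph{control} $U=\mathcal J(c,\Delta)$, compute the matrix-weighted average
\[
x=\Big(\sum_iB_i^{-\top}B_i^{-1}\Big)^{-1}\sum_iB_i^{-\top}c_i,
\]
and put $p_i=B_i^{-1}x$, $q_i=p_i-c_i$ and $h_i=p_i+q_i$. The new state is
\begin{equation}\label{eq:update}
w'=w+sx,\qquad y_i'=y_i+sB_i^{-\top}q_i,\qquad B_i'=B_ie^{\Delta_i},\qquad s'=se^{-\sigma}.
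\end{equation}
A symbol without a user index denotes the stacked vector or block-diagonal matrix. The vector $p$ is the orthogonal projection of $c$ onto $\{(B_i^{-1}x)_i:x\in\R^d\}$, and $h=2p-c$. Therefore $\sum_iy_i'=0$ and $\|h\|=\|c\|$. Define
\begin{equation}\label{eq:e}
e_i=\frac{\|c_i\|+\|h_i\|+\|\Delta_i\|_F+\sigma\sqrt d}{4\eta}.
\end{equation}
If $\|U\|_F\le\eta$, the triangle inequality gives $\sum_ie_i^2\le1$.

\begin{lemma}\label{lem:step}
Suppose that $\|M\|\le\theta$ and $\|U\|_F\le\eta$. After the update \eqref{eq:update},
\[
\|R_i'-R_i\|_{L^2}\le e_i\qquad\text{and}\qquad\|M'-M\|_F\le3\eta .
\]
If moreover $\|U\|_F=\eta$, then $\langle U,M'-M\rangle\le-\eta^2/20$.
\end{lemma}
\noindent\emph{Proof: See Appendix B.}\hfill$\square$

Lemma~\ref{lem:step} takes the place of self-concordance. To first order, a change of metric $\Delta$ moves the output of $R$ by $-\Delta\xi$, which is the intended effect, and moves its input by $-\Delta R(\xi)$, which can work against it. By Lemma~\ref{lem:gauss}(a), a reflection with small mean Jacobian loses about half of the variance in every direction. The intended effect therefore dominates.

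A small residual at a small scale certifies accuracy.

\begin{lemma}\label{lem:cert}
If $\|M\|\le\theta$, then $F(w)-F(w^*)\le\epsilon/2+22Nd^{3/2}s/\sqrt\alpha$.
\end{lemma}
\noindent\emph{Proof: See Appendix C.}\hfill$\square$

Let $H$ be the power of two in $[\sqrt{Nd},2\sqrt{Nd})$, and put $\delta=\eta/(1+\log_2H)$. We start from
\begin{equation}\label{eq:init}
w=0,\qquad y_i=0,\qquad B_i=\alpha^{-1/2}I,\qquad s=\delta^{-1}\alpha^{-1/2}.
\end{equation}
Let $M_t$ be the residual after $t$ updates, and let $\widetilde M_t$ be an estimate of it in the range of $\mathcal J$. The next update uses
\begin{equation}\label{eq:control}
U_t=\eta\,\frac{\sinh(\lambda\widetilde M_t)}{\|\sinh(\lambda\widetilde M_t)\|_F},
\end{equation}
with $U_t=0$ if $\widetilde M_t=0$.

\begin{theorem}\label{thm:conv}
If $\|\widetilde M_k-M_k\|\le\eta$ for all $k<t$, then $\|M_t\|\le\theta$. If this hypothesis holds for
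\begin{equation}
t=J:=\Big\lceil\frac1\sigma\ln\frac{44N^2d^{3/2}}{\delta\epsilon^2}\Big\rceil=\tO\Big(\sqrt{Nd}\,\log\frac1\epsilon\Big),
\end{equation}
then $F(w_J)-F(w^*)\le\epsilon$.
\end{theorem}
\noindent\emph{Proof: See Appendix D.}\hfill$\square$

The residual moves slowly in the Frobenius norm, yet Theorem~\ref{thm:conv} needs it only in the spectral norm. The savings in the next section come from this gap.

\section{Optimal Trade-off between Local Trainings and Global Aggregations}

\subsection{Proposed Solution}

A change of size $\ell$ in a reflection can be measured with about $\ell^2$ evaluations, with only logarithmic dependence on the dimension.

\begin{lemma}\label{lem:est}
Let $G:\R^d\to\R^d$ be $2$-Lipschitz with $\|\E G(\xi)\|\le1$. Suppose that $A=\E[G(\xi)\xi^\top]$ is symmetric and that a bound $\ell\ge\|G\|_{L^2}$ is known. For $\delta,\zeta\in(0,1/2)$, there is a procedure that evaluates $G$ at $m=O(\ell^2\delta^{-8}\log(d/\zeta))$ points, each with error at most $\delta/16$, and returns a vector $\hat r$ and a symmetric matrix $\hat A$ encoded in $O(md\log(d/\delta))$ bits. With probability at least $1-\zeta$,
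\[
\|\hat r-\E G(\xi)\|\le\delta\qquad\text{and}\qquad\|\hat A-A\|\le\delta .
\]
\end{lemma}
\noindent\emph{Proof: See Appendix E.}\hfill$\square$

Algorithm 1 applies this procedure on dyadic time scales. We write $R_{i,t}$ for the reflection after $t$ updates, and $e_{i,t}$ for the number \eqref{eq:e} of the $t$th update. The state is a function of the uploaded bits, so it is enough for the BS to rebroadcast them.

\begin{algorithm}[!t]
\caption{Reflection tracking for FL}
\begin{algorithmic}[1]
\STATE Initialize the state by \eqref{eq:init}. Set $\widetilde M_0=0$ and $\zeta=1/(100NJ)$.
\FOR{$t=1,\dots,J$}
\STATE Update the state by \eqref{eq:update}, with the control $U_{t-1}$ of \eqref{eq:control}.
\IF{$H$ divides $t$}
\STATE Set $G_i=R_{i,t}$, $\ \ell_{i,t}=\sqrt d$ and $M_{\rm old}=0$.
\ELSE
\STATE Set $k=t-2^j$, where $2^j$ is the largest power of two dividing $t$.
\STATE Set $G_i=R_{i,t}-R_{i,k}$, $\ \ell_{i,t}=\min\{e_{i,k+1}+\dots+e_{i,t},\,2\sqrt d\}$ and $M_{\rm old}=\widetilde M_k$.
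\ENDIF
\STATE \emph{Local training:} user $i$ applies Lemma~\ref{lem:est} to $G_i$ with the bound $\ell_{i,t}$, and uploads $(\hat r_i,\hat A_i)$.
\STATE \emph{Global aggregation:} set $\widetilde M_t=M_{\rm old}+\mathcal J(\hat r,\hat A)$.
\ENDFOR
\STATE Output $w_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, Algorithm 1 outputs $w_J$ with $F(w_J)-F(w^*)\le\epsilon$ with probability at least $0.99$. In total over all users, it takes
\[
\tO\Big(\sqrt{Nd}\,\log\frac1\epsilon\Big)\text{ aggregations},\qquad
\tO\Big(Nd\log\frac1\epsilon\Big)\text{ local trainings},\qquad
\tO\Big(Nd^2\log\frac1\epsilon\Big)\text{ uplink bits}.
\]
For any integers $\tau,Z\ge1$, it can be run as a $(K,\tau,Z)$-scheme with
\begin{equation}\label{eq:K}
K=\tO\Big(\sqrt N\Big(\sqrt d+\frac d\tau+\frac{d^2}Z\Big)\log\frac1\epsilon\Big).
\end{equation}
\end{theorem}
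\noindent\emph{Proof: See Appendix F.}\hfill$\square$

The local trainings need not be exact: it suffices to find $a$ in \eqref{eq:prox} within $\delta/64$. The evaluation points $u$ are standard Gaussian, and $\|a\|\le\|u\|+\sqrt d+1$ when $\|M\|\le\theta$. Hence, at an extra failure probability of $0.01$, every answer can be written with $\tO(d)$ bits. We call a scheme with this last property \emph{finite-precision}.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $\nu>0$ and a sufficiently large constant $C$. Let the datasets have equal sizes, let $\epsilon=d^{-C}$, and let $d$ be large. Every $\epsilon$-accurate $(K,\tau,Z)$-scheme satisfies:
\begin{enumerate}
\item $KZ=\Omega(d^2)$;
\item $K\tau\ge d/(\log d)^{O(1)}$, if the scheme is finite-precision;
\item $K\ge d^{1/2-\nu}$, if $Z$ is bounded by a fixed polynomial in $d$.
\end{enumerate}
Parts 1) and 3) hold even if each user knows its loss completely.
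\end{theorem}
\noindent\emph{Proof: See Appendix G.}\hfill$\square$

Part 1) is due to \cite{dks}, and part 2) follows from it. Theorems~\ref{thm:main} and~\ref{thm:lower} together answer the question of Section II in this setting.

\begin{corollary}\label{cor:tradeoff}
In the setting of Theorem~\ref{thm:lower}, let $Z\le d^{O(1)}$. The least $K$ for which an $\epsilon$-accurate finite-precision $(K,\tau,Z)$-scheme exists is
\[
d^{\pm o(1)}\Big(\sqrt d+\frac d\tau+\frac{d^2}{Z}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:cost}
Among those schemes, Algorithm 1 with $\tau=\lceil\sqrt d\,\rceil$ and $Z=\lceil d^{3/2}\rceil$ minimizes both costs in \eqref{eq:cost} up to a factor $d^{o(1)}$, for all prices at once.
\end{corollary}
\noindent\emph{Proof:} Corollary~\ref{cor:tradeoff} is \eqref{eq:K} combined with Theorem~\ref{thm:lower}. For the choice in Corollary~\ref{cor:cost}, \eqref{eq:K} gives $K=\tO(\sqrt d)$, $K\tau=\tO(d)$ and $KZ=\tO(d^2)$. Each is optimal up to $d^{o(1)}$, and both costs are nonnegative combinations of the three.\hfill$\square$

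\section{Conclusions}

For a fixed number of users with convex losses, high-accuracy FL does not force a choice between computation and communication. About $\sqrt d$ aggregations, with about $\sqrt d$ local trainings in each, nearly minimize all three resources. The algorithm works for every $N$, but we do not know whether its factor $\sqrt N$ can be removed at the same cost per user. We also do not know whether the same counts are possible when a local training is a single gradient step. The result is asymptotic: the logarithmic factors are large, the shared state is kept in exact arithmetic, and we report no simulations.

\appendices

\section{Proof of Lemma~\ref{lem:gauss}}

Fix a unit vector $e$ and put $\varphi=\langle e,R\rangle$, which is $1$-Lipschitz. Let $\varphi_k$ be its Hermite component of degree $k$. Then $\sum_kk\,\E\varphi_k^2=\E\|\nabla\varphi\|^2\le1$ and $\E\varphi_1^2=\|A^\top e\|^2$. Hence
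\[
\operatorname{Var}\varphi=\sum_{k\ge1}\E\varphi_k^2\le\tfrac12\Big(\E\varphi_1^2+\sum_{k\ge1}k\,\E\varphi_k^2\Big)\le\tfrac12(\|A\|^2+1),
\]
which is (a). For (b), let $\psi(t)=\E\varphi(\xi+th)$. Gaussian integration by parts gives $\psi'(t)=\E[\varphi(\xi+th)\langle\xi,h\rangle]$. So $\psi'(0)=\langle e,Ah\rangle$ and $|\psi'(t)-\psi'(0)|\le t\|h\|^2$. Integrate over $[0,1]$.

\section{Proof of Lemma~\ref{lem:step}}

All constants in $O(\cdot)$ here are absolute and independent of $\theta$.

\emph{Change of coordinates.} Let $u=\xi$ be standard Gaussian in $\R^{Nd}$, and let $v=R(u)$. In the new state, the same pairs $(z_i,g_i)$ have coordinates $a'=e^\sigma e^{-\Delta}(a-p)$ and $b'=e^\sigma e^{\Delta}(b-q)$. Since $p+q=h$ and $p-q=c$,
\begin{align*}
u'&=e^\sigma\big[\cosh(\Delta)(u-h)-\sinh(\Delta)(v-c)\big],\\
v'&=e^\sigma\big[\cosh(\Delta)(v-c)-\sinh(\Delta)(u-h)\big],
\end{align*}
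and $v'=R'(u')$. We have $\|r_i\|\le\sqrt2\theta$ and $\|A_i\|\le\theta$, so Lemma~\ref{lem:gauss}(a) gives $\E v_iv_i^\top\preceq I$. Thus $\|Xu_i\|_{L^2}$ and $\|Xv_i\|_{L^2}$ are at most $\|X\|_F$ for every matrix $X$. Moreover,
\[
\|e^\sigma\cosh\Delta_i-I\|_F+\|e^\sigma\sinh\Delta_i-\Delta_i\|_F=O(\sigma\sqrt d+\eta\|\Delta_i\|_F).
\]
With $k_i=\|c_i\|+\|h_i\|+\|\Delta_i\|_F$, it follows that
\begin{equation}\label{eq:expand}
u_i'-u_i=-h_i-\Delta_iv_i+\text{error},\qquad v_i'-v_i=-c_i-\Delta_iu_i+\text{error},
\end{equation}
where each error has $L^2$ norm $O(\sigma\sqrt d+\eta k_i)$. Stacked over the users, the errors have $L^2$ norm $O(\theta\eta)$.

\emph{Size of the change.} Put $\omega=R'(u)-R'(u')$ and $\chi=c+\Delta\xi$. Then
\begin{equation}\label{eq:split}
R'(\xi)-R(\xi)=(v'-v)+\omega,\qquad\|\omega_i\|\le\|u_i'-u_i\|.
\end{equation}
By \eqref{eq:expand}, $\|R_i'-R_i\|_{L^2}=O(k_i+\sigma\sqrt d)$. This is at most $e_i$, because $\eta\le\theta$ is small.

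Write $\|\Delta\|_F=\gamma\eta$, so that $\|h\|^2=\|c\|^2\le(1-\gamma^2)\eta^2$. Block by block we get $\|\Delta r\|\le\sqrt2\theta\eta$. As $v-r$ has mean zero, Lemma~\ref{lem:gauss}(a) yields
\begin{equation}\label{eq:omega}
\|\omega\|_{L^2}\le\|h+\Delta(v-r)\|_{L^2}+O(\theta\eta)\le\eta\sqrt{1-\gamma^2/2}+O(\theta\eta).
\end{equation}
Also $\|\chi\|_{L^2}=\|U\|_F\le\eta$. The constant $1$ and the coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality and \eqref{eq:split} therefore give
\[
\|M'-M\|_F\le\|R'-R\|_{L^2}\le2\eta+O(\theta\eta)\le3\eta .
\]

\emph{Direction of the change.} Suppose that $\|U\|_F=\eta$. By \eqref{eq:expand} and \eqref{eq:split},
\begin{equation}\label{eq:inner}
\langle U,M'-M\rangle=\E\langle\chi,R'(\xi)-R(\xi)\rangle=-\eta^2+\E\langle\chi,\omega\rangle+O(\theta\eta^2).
\end{equation}
We bound the middle term in two ways. First, \eqref{eq:omega} gives
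\[
\E\langle\chi,\omega\rangle\le\eta^2\big(\sqrt{1-\gamma^2/2}+O(\theta)\big).
\]
Second, write $\omega=[R'(\xi)-R'(\xi-h)]+[R'(\xi-h)-R'(u')]$. The mean Jacobian of $R'$ has norm at most $\theta+3\eta$, so by Lemma~\ref{lem:gauss}(b) the first bracket has mean $O(\theta\eta)$. By \eqref{eq:expand}, the second bracket has $L^2$ norm at most $\gamma\eta+O(\theta\eta)$. Hence
\[
\E\langle\chi,\omega\rangle\le\|c\|\,\|\E\omega\|+\gamma\eta\|\omega\|_{L^2}\le\eta^2\big(2\gamma+O(\theta)\big).
\]
For all $\gamma\in[0,1]$ we have $\min\{2\gamma,\sqrt{1-\gamma^2/2}\}\le\sqrt{8/9}<0.943$. So \eqref{eq:inner} is at most $-\eta^2(0.057-O(\theta))\le-\eta^2/20$.

\section{Proof of Lemma~\ref{lem:cert}}

Let $w_\alpha$ minimize $\sum_if_i=F+\frac\epsilon2\|\cdot\|^2$. Then $F(w_\alpha)\le F(w^*)+\epsilon/2$. As $F$ is $1$-Lipschitz, it suffices to bound $\|w-w_\alpha\|$.

Choose $g_i\in\partial f_i(w_\alpha)$ with $\sum_ig_i=0$. Let $a_i^*,u_i^*,v_i^*$ be the coordinates of $(w_\alpha,g_i)$. Since $\sum_iy_i=0$,
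\begin{equation}\label{eq:balance}
\sum_i\big(\|u_i^*\|^2-\|v_i^*\|^2\big)=4s^{-2}\Big\langle w_\alpha-w,\sum_i(g_i-y_i)\Big\rangle=0 .
\end{equation}
Fix $i$ and a unit vector $e$ with $\langle e,u_i^*\rangle=\|u_i^*\|$. Put $\mu=\E R_i(\xi+e)$. Lemma~\ref{lem:gauss}(b) gives $\|\mu\|\le\sqrt2\theta+\theta+\frac12\le\frac34$. Since $v_i^*=R_i(u_i^*)$, Jensen's inequality gives
\[
\|v_i^*\|^2-\tfrac32\|v_i^*\|\le\|v_i^*-\mu\|^2\le\E\|u_i^*-e-\xi\|^2=\|u_i^*\|^2-2\|u_i^*\|+1+d.
\]
Also $\|v_i^*\|\le\|r_i\|+\E\|u_i^*-\xi\|\le\|u_i^*\|+\sqrt d+1$. Together these show that $\|v_i^*\|^2-\|u_i^*\|^2\le5d-\frac12\|u_i^*\|$. By \eqref{eq:balance}, $\sum_i\|u_i^*\|\le10Nd$. Thus $\|a_1^*\|\le\frac12(\|u_1^*\|+\|v_1^*\|)\le11Nd$.

It remains to bound $B_1$. Let $a=(\xi+R_1(\xi))/2$, and let $\tilde a$ be an independent copy. By \eqref{eq:minty}, $\alpha\,\E\|B_1(a-\tilde a)\|^2\le d/2$. By Bessel's inequality,
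\[
\E\|B_1(a-\tilde a)\|^2\ge2\|B_1\E[a\xi^\top]\|_F^2=\tfrac12\|B_1(I+A_1)\|_F^2\ge\tfrac18\|B_1\|_F^2 .
\]
So $\|B_1\|\le2\sqrt{d/\alpha}$, and $\|w-w_\alpha\|=s\|B_1a_1^*\|\le22Nd^{3/2}s/\sqrt\alpha$.

\section{Proof of Theorem~\ref{thm:conv}}

Let $\Psi(M)=\tr\cosh(\lambda M)$. We show by induction that $\Psi(M_t)\le3n$. This implies $e^{\lambda\|M_t\|}\le6n$, that is, $\|M_t\|\le\theta$.

In the state \eqref{eq:init}, every $g\in\partial f_i(z)$ has $\|g-\alpha z\|\le1$, and \eqref{eq:coord} gives $v=-\delta(g-\alpha z)$. So $\|R_i\|\le\delta$ everywhere. Hence $\|M_0\|\le\delta$ and $\Psi(M_0)\le3n$.

For the inductive step, let $M$ be the current residual and $\widetilde M$ its estimate. Put $X=M'-M$, $S=\sinh(\lambda M)$ and $\widetilde S=\sinh(\lambda\widetilde M)$. Lemma~\ref{lem:step} gives $\|X\|_F\le3\eta$. We use $\cosh x\le1+|\sinh x|$ repeatedly.

\textbf{Case 1: $\|S\|_F\le\sqrt n$.} Here $\Psi(M)\le n+\sqrt n\|S\|_F\le2n$. By Weyl's inequality, $\Psi(M')\le e^{3\lambda\eta}\Psi(M)\le3n$.

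\textbf{Case 2: $\|S\|_F>\sqrt n$.} For symmetric $Y$ and $W$ we have $e^{Y+W}-e^Y=\int_0^1e^{t(Y+W)}We^{(1-t)Y}dt$. H\"older's inequality for Schatten norms bounds the Frobenius norm of the integrand by $\|W\|\,\|e^{Y+W}\|_F^t\|e^Y\|_F^{1-t}$. Weyl's inequality gives $\|e^{Y+W}\|_F\le e^{\|W\|}\|e^Y\|_F$. So
\[
\|e^{Y+W}-e^Y\|_F\le(e^{\|W\|}-1)\|e^Y\|_F .
\]
Since $\|e^{\pm\lambda M}\|_F\le\sqrt n+2\|S\|_F\le3\|S\|_F$, we get $\|\widetilde S-S\|_F\le6\lambda\eta\|S\|_F$. In particular $\widetilde S\ne0$, and $U/\eta$ is within $12\lambda\eta$ of $S/\|S\|_F$ in the Frobenius norm. Lemma~\ref{lem:step} now gives
\[
\langle S,X\rangle\le\eta\|S\|_F\big(-\tfrac1{20}+36\lambda\eta\big).
\]
By the Golden--Thompson inequality $\tr e^{Y+W}\le\tr(e^Ye^W)$, and $e^W\preceq I+W+W^2$ for $\|W\|\le1$,
\[
\Psi(M')-\Psi(M)\le\lambda\langle S,X\rangle+\lambda^2\tr\big(\cosh(\lambda M)X^2\big)\le\lambda\eta\|S\|_F\big(-\tfrac1{20}+54\lambda\eta\big)\le0.
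\]
Here we used $\|\cosh(\lambda M)\|\le2\|S\|_F$ and $\lambda\eta=1/1100$.

This finishes the induction. The last claim follows from Lemma~\ref{lem:cert} with $s=\delta^{-1}\alpha^{-1/2}e^{-\sigma J}$.

\section{Proof of Lemma~\ref{lem:est}}

If $\ell\le\delta$, return zero without any evaluation. This is correct by Bessel's inequality. Now assume $\ell>\delta$, so that $\ell^2+1\le2\ell^2/\delta^2$. Below, $C$ is a large absolute constant.

Gaussian concentration for Lipschitz functions \cite{versh} shows that $\langle e,G\rangle$ is $O(1)$-subgaussian for every unit vector $e$, and that $\E\|G\|^4=O((\ell^2+1)^2)$. So $\Sigma=\E GG^\top$ has norm $O(1)$, and Cauchy--Schwarz gives $\E[\|G\|^2GG^\top]\preceq O(\ell^2+1)I$.

\emph{Finding a subspace.} Evaluate $G$ at $m_1=\lceil C(\ell^2+1)\delta^{-4}\log(d/\zeta)\rceil$ independent Gaussian points. Let $G_j$ be the exact values, and let $P$ project onto the span of the computed ones.

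We use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}. For independent centered symmetric $d\times d$ matrices with $\lambda_{\max}(X_j)\le L$ and $V=\|\sum_j\E X_j^2\|$, it states that
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big).
\]
Take $X_j=\Sigma-G_jG_j^\top$, with $L=O(1)$ and $V=O(m_1(\ell^2+1))$. With probability at least $1-\zeta/2$,
\[
\Sigma\preceq\frac1{m_1}\sum_jG_jG_j^\top+(\delta/16)^2I .
\]
For a unit vector $e\in\ker P$ we have $|\langle e,G_j\rangle|\le\delta/16$, and hence $\E\langle e,G\rangle^2\le(\delta/8)^2$. So $\|(I-P)\E G\|$ and $\|(I-P)A\|$ are at most $\delta/8$. Because $A$ is symmetric, $\|A-PAP\|\le\delta/4$.

\emph{Estimating in the subspace.} Now draw $m_2=\lceil Cm_1/\delta^2\rceil$ fresh Gaussian points, and let $\widehat\E$ denote the average over them. For unit vectors $e,e'$, the variables $\langle e,G\rangle$, $\langle e,G\rangle\langle e',\xi\rangle$ and $\langle e,\xi\rangle\langle e',\xi\rangle$ are $O(1)$-subexponential. The unit sphere in the range of $P$ has a $1/4$-net of size at most $9^{m_1}$. By the scalar Bernstein inequality and a union bound over pairs in the net, with probability at least $1-\zeta/2$ each of
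\[
\|P(\widehat\E G-\E G)\|,\qquad\|P(\widehat\E[G\xi^\top]-A)P\|,\qquad\|P(\widehat\E[\xi\xi^\top]-I)P\|
\]
is at most $\delta/4$. By Cauchy--Schwarz and the third bound, using the computed values of $G$ changes $P\widehat\E G$ and $P\widehat\E[G\xi^\top]P$ by at most $\delta/8$. The resulting vector, and the symmetric part of the resulting matrix, have errors at most $5\delta/8$.

\emph{Encoding.} If either has norm above $3$, the procedure has failed, and we return zero. Otherwise, send the vector and the at most $m_1$ nonzero eigenpairs of the matrix, with $O(\log(d/\delta))$ bits per entry. This adds an error of at most $\delta/8$.

\section{Proof of Theorem~\ref{thm:main}}

\emph{Correctness.} Suppose that all calls to Lemma~\ref{lem:est} before iteration $t$ have succeeded. For $k<t$, the matrix $\widetilde M_k$ is the sum of an estimate made at a multiple of $H$ and at most $\log_2H$ estimated differences. The exact counterparts telescope to $M_k$. Each term has error at most $\delta$, including $\widetilde M_0=0$ by Appendix D. So $\|\widetilde M_k-M_k\|\le\eta$, and Theorem~\ref{thm:conv} gives $\|M_k\|\le\theta$ for all $k\le t$.

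Consequently $\|R_{i,k}\|_{L^2}\le\sqrt d$ for $k\le t$ by Lemma~\ref{lem:gauss}(a), and $\|R_{i,k}-R_{i,k-1}\|_{L^2}\le e_{i,k}$ by Lemma~\ref{lem:step}. Thus $\|G_i\|_{L^2}\le\ell_{i,t}$. The map $G_i$ is $2$-Lipschitz, its mean has norm at most $2\sqrt2\theta\le1$, and $\E[G_i\xi^\top]$ is symmetric. So Lemma~\ref{lem:est} applies in iteration $t$, conditionally on the past. All $NJ$ calls succeed with probability at least $0.99$, and then Theorem~\ref{thm:conv} gives the accuracy.

\emph{Total cost.} An evaluation of $G_i$ takes at most two local trainings. So in iteration $t$, user $i$ needs $\tO(\ell_{i,t}^2)$ local trainings and $\tO(d\,\ell_{i,t}^2)$ bits. If $2^j<H$ is the largest power of two dividing $t$, then $\sum_i\ell_{i,t}^2\le4^j$, by $\sum_ie_{i,k}^2\le1$ and the triangle inequality. There are at most $J/2^j$ such $t$. Therefore
\[
\sum_{t\le J}\sum_i\ell_{i,t}^2\le\sum_{2^j<H}\frac J{2^j}\,4^j+\frac JH\,Nd\le2JH=\tO\Big(Nd\log\frac1\epsilon\Big).
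\]

\emph{Cost under caps.} In the same way,
\[
\sum_{t\le J}\max_i\ell_{i,t}^2\le\sum_j\frac J{2^j}\min\{4^j,4d\}+\frac JH\,d=O(J\sqrt d).
\]
Spread iteration $t$ over $2+\tO\big((1/\tau+d/Z)\max_i\ell_{i,t}^2\big)$ aggregations. Summing over $t$ gives \eqref{eq:K}. These cost bounds hold whether or not the estimates succeed.

\section{Proof of Theorem~\ref{thm:lower}}

The notation introduced in this appendix is local to it. Users $3,\dots,N$ have zero loss. We may assume that all uploads are public.

\subsection{Parts 1) and 2)}

Dagan \emph{et al.} \cite{dks} prove the following for a margin $\gamma\ge d^{-O(1)}$. Suppose that two parties split a set of labeled examples $(x_j,l_j)$ in the unit ball, which some unit vector separates with margin $\gamma$. Then any randomized protocol that outputs a separating hyperplane through the origin with probability at least $2/3$ communicates $\Omega(d^2)$ bits.

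Give each party the loss $\max_j(\gamma-l_j\langle x_j,w\rangle)_+$ over its own examples. Assumption~\ref{as} holds, and any $w$ with $F(w)<\gamma/N$ is a separator. This proves 1). With shared randomness, a finite-precision scheme can be simulated by publishing only the answers of its local trainings. That takes $\tO(NK\tau d)$ bits, which proves 2).

\subsection{Part 3)}

\emph{Parameters.} Let $P=d^{O(1)}$ be a power of two with $d^3(NZ+\log_2P)\le P/100$. Fix an integer $h$, and put $r=(h+1)\log_2P$. For a power of two $b$, let $T=b^h$, and let $m$ be the power of two in $[2hbr^h,4hbr^h)$. Choose the largest $b$ with $2T^2m^2\le d$. Then $T\ge d^{h/(2h+2)}/(\log d)^{O(h)}$. So $T-2\ge d^{1/2-\nu}$ for a suitable constant $h$ and all large $d$.

\emph{Pointer chasing.} Let $\pi_1,\dots,\pi_{T-1}:[P]\to[P]$ be independent uniformly random maps. User 1 holds the odd-indexed maps and user 2 the even-indexed ones. Put $p_0=1$ and $p_t=\pi_t(p_{t-1})$. We claim that after $T-2$ aggregations, the BS guesses the parity of $p_{T-1}$ with probability at most $0.6$.

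Fix the protocol's randomness. Let $\Pi_k$ consist of the first $k$ rounds of uploads together with $p_1,\dots,p_k$. Each item is a function of the earlier items and of one user's input, so the two inputs are independent given $\Pi_k$. Let $\beta_k$ be the expected total variation distance between the law of $p_{k+1}$ given $\Pi_k$ and the uniform law. Then $\beta_0=0$.

Let $W$ be the round-$k$ upload of the owner of $\pi_{k+1}$. Let $\kappa(j)$ be the distance of $\pi_{k+1}(j)$ from uniform given $(\Pi_{k-1},W)$. Given $\Pi_{k-1}$, the pointer $p_k$ and the other upload depend only on the other user's input. Hence
\[
\beta_k=\E\kappa(p_k)\le\beta_{k-1}+\frac1P\sum_j\E\kappa(j)\le\beta_{k-1}+\sqrt{\frac{k(NZ+\log_2P)}P}.
\]
The last step uses Pinsker's inequality and the independence of the values $\pi_{k+1}(j)$: their mutual informations with $(\Pi_{k-1},W)$ sum to at most its entropy. So $\beta_{T-2}\le0.1$, which proves the claim.

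\emph{Encoding a path.} Split $\{0,\dots,T-1\}$ recursively into $b$ equal intervals. This gives a tree of depth $h$. Write $l(I)$ for the depth of an interval $I$, and label the children of each interval by the field $\mathbb F_b$.

For any sequence $q\in[P]^T$, its \emph{record} at time $t$ is $(q_{\min I})_{I\ni t}$. This is a string of $r$ bits, which we read as a polynomial $Q_{t,q}$ over $\mathbb F_2$ of degree less than $r$. The record at $t$ contains $q_t$, and it determines the record at $\min I$ for every $I\ni t$. Together with $q_{t+1}$, it also determines the record at $t+1$.

Give the root the empty address. If $I$ has address $a_I(q)$, give its child $j$ the address $(a_I(q),Q_{\min I,q}(j))$. We use coordinates indexed by pairs $(I,a)$ with $a\in\mathbb F_b^{l(I)}$, and by tuples $(t,a,j,k)$ with $a\in\mathbb F_b^h$ and $j,k\in\mathbb F_m$. There are at most $2T^2+T^2m^2\le d-1$ of them. Writing $\mathbf e$ for coordinate vectors, define
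\[
u_I(q)=\mathbf e_{(I,a_I(q))},\qquad v_t(q)=\sum_{j\in\mathbb F_m}\mathbf e_{(t,a_{\{t\}}(q),j,Q_{t,q}(j))},\qquad x(q)=\sum_Iu_I(q)+\sum_tv_t(q).
\]
Let $\mathcal R_t$ be the set of intervals $I$ with $\min I>t$ whose parent contains $t$. Put $c_I=r^{h+1-l(I)}$ and $\alpha_t=\frac12+\frac1m\big(r+\sum_{I\in\mathcal R_t}c_I\big)$. The choice of $m$ gives $\alpha_t\le1$. Define
\[
y_t(q)=\frac2m\Big(\alpha_tv_t(q)-r\,u_{\{t\}}(q)-\sum_{I\in\mathcal R_t}c_Iu_I(q)\Big).
\]
This vector has entries in $[-1,1]$ and depends only on the record of $q$ at $t$.

For two sequences $p,q$, put $s_t=\langle y_t(q),x(p)\rangle$. We claim:
\begin{itemize}
\item[(i)] $s_t=1$ if their records agree at $t$, and $s_t\le0$ otherwise;
\item[(ii)] $s_{t+1}\ge s_t$ if their records differ at $t<T-1$.
\end{itemize}
Let $\chi_I=\langle u_I(p),u_I(q)\rangle\in\{0,1\}$ and $L_t=\sum_{I\in\mathcal R_t}c_I\chi_I$. If the records agree at $t$, then $s_t=1$ by the definition of $\alpha_t$. If they differ, the two polynomials agree at fewer than $r$ points, so $0\le\langle v_t(p),v_t(q)\rangle\le r\chi_{\{t\}}$. Hence
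\begin{equation}\label{eq:score}
-r\chi_{\{t\}}-L_t\le\tfrac m2s_t\le-L_t .
\end{equation}
This proves (i), and also (ii) when the records agree at $t+1$.

Suppose that the records differ at both $t$ and $t+1$. Let $I_0\supset\dots\supset I_k=\{t+1\}$ be the intervals that start at $t+1$. For $j<k$, at most $r$ children $I$ of $I_j$ have $\chi_I=1$, and none do if $\chi_{I_j}=0$. Therefore
\[
\sum_{I\text{ child of }I_j}c_I\chi_I\le c_{I_j}\chi_{I_j}.
\]
The set $\mathcal R_{t+1}$ arises from $\mathcal R_t$ by removing $I_0$ and adding, for each $j<k$, the children of $I_j$ other than $I_{j+1}$. Summing the last inequality over $j$ gives $L_{t+1}+r\chi_{\{t+1\}}\le L_t$. With \eqref{eq:score} at $t$ and $t+1$, this proves (ii).

\emph{The losses.} Let $p$ be the pointer path, and consider points $(x,z)\in\R^{d-1}\times\R$. The owner of $\pi_t$ holds the constraints
\[
\langle y_{t-1}(q)-y_t(q),x\rangle\le0\qquad\text{for all }q\text{ with }q_t=\pi_t(q_{t-1}).
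\]
User 1 also holds $1-\langle y_0(p),x\rangle\le0$, which depends only on $p_0=1$, and
\[
2\langle y_{T-1}(q),x\rangle-1-(-1)^{q_{T-1}}z\le0\qquad\text{for all }q.
\]
The point $(x(p),(-1)^{p_{T-1}})$ has norm at most $\sqrt d$ and satisfies every constraint. For the first family, if the records of $q$ and $p$ agree at $t-1$, they also agree at $t$, so (i) applies. Otherwise (ii) applies. The remaining constraints follow from (i).

Conversely, suppose that no constraint is violated by more than $1/(4T)$. Following the constraints with $q=p$ gives $\langle y_{T-1}(p),x\rangle\ge3/4$, and then $(-1)^{p_{T-1}}z>0$.

Let $F_i(w)$ be $1/(2d)$ times the largest violation, or zero, among the constraints of user $i$ at the point $\sqrt d\,w$. Each constraint vector has norm at most $2\sqrt d$, so Assumption~\ref{as} holds with $F(w^*)=0$. If $F(\hat w)\le1/(8Nd^2)$, the sign of the last coordinate of $\hat w$ reveals the parity of $p_{T-1}$. An $\epsilon$-accurate scheme achieves this with probability at least $2/3>0.6$. Hence $K>T-2\ge d^{1/2-\nu}$.

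\end{document}
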